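# Distribution and efficiency of robust optimization with normal data: an exact Gaussian min–max identity

Claude

*Autonomous unpublished manuscript*

If the uncertainty set is built from a sample, the solution of the robust counterpart is a statistical estimator. We study its distribution and efficiency in arbitrary dimension. The observations are independent and normal and enter a convex objective linearly. The feasible set is convex, compact and excludes the origin. The uncertainty set consists of weighted averages of the observations, with weights in a fixed convex compact set containing the uniform weights. Confidence ellipsoids, divergence balls, CVaR sets and the convex hull of the sample are of this form.

The main result is a version of the convex Gaussian min–max theorem for solutions instead of optimal values. A convex–concave problem with a Gaussian bilinear term, if almost surely solvable, can be coupled with Gordon's auxiliary problem so that the two share a saddle point. The auxiliary vectors $(g,h)$ then have density at most $\sqrt{2\pi}(\|g\|+\|h\|)$ with respect to the standard normal law. For smooth, strongly convex–concave problems with nonzero primal and dual solutions, the density is given explicitly.

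It follows that the robust estimator solves a mean–standard deviation problem with the true covariance matrix and a nearly normal error in the mean. Up to explicit error terms, it is as accurate as the plug-in estimator for such a problem with $1/\|\hat q\|^2$ observations, where $\hat q$ is the vector of worst-case weights.

*Key words:* robust optimization; statistical efficiency; Gaussian min–max theorem; portfolio optimization

*MSC2020 Subject Classification:* Primary: 90C17, 60G15; Secondary: 62H12, 90C47, 91G10

## 1. Motivation and introduction.

Werner [22] regards the solution of a robust counterpart as a point estimator and proves its consistency for well-posed problems with shrinking uncertainty sets. He closes by asking whether anything general can be said about its efficiency relative to the plug-in estimator. As he observes, an answer requires knowledge of its distribution.

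For smooth problems of fixed dimension, linearization is available, and Lam [17] shows that robustification brings no first-order gain. Robust optimization is mainly needed outside this regime, where the dimension is comparable to the sample size or larger and the set of active constraints changes from sample to sample. The difficulty there is that the decision and the adversary both adapt to the same data.

For normal data, the standard tool against such dependence is the convex Gaussian min–max theorem, which goes back to Gordon [14], Stojnic [20], and Thrampoulidis, Oymak and Hassibi [21]. It compares the optimal values of

$$\min_y\max_q\ \psi(y,q)+q^\top Gy \tag{PO}$$

and

$$\min_y\max_q\ \psi(y,q)+\|q\|\,g^\top y+\|y\|\,h^\top q, \tag{AO}$$

where the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For continuous convex–concave $\psi$ on convex compact sets, the deviation probabilities of the first value are at most twice those of the second.

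Information on solutions has to be extracted from this indirectly, by showing that atypical points have a noticeably worse value; see Miolane and Montanari [18] and Celentano, Montanari and Wei [9]. Related normal approximations and error estimates have been derived from Stein's formula, under conditions such as proportional dimensions with strong convexity or sparsity, by Bellec and Zhang [5] and Bellec [3]; see also [4]. To our knowledge, no likelihood ratio between the solutions of (PO) and (AO) has been available.

Our contributions are the following.

- For smooth, strongly convex–concave problems we compute this likelihood ratio exactly, away from zero solutions (Theorem 2.1).
- For almost surely solvable convex–concave problems, and for monotone inclusions, we bound it by a quantity of the order of the square root of the dimension (Theorem 2.2). No smoothness, curvature, separability or relation between the dimensions is needed. The bound holds for all events, including those concerning supports or single coordinates.
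- In the setting below, we obtain a finite-sample representation of the robust estimator (Theorem 3.1) and a two-sided comparison with the plug-in estimator (Theorem 3.2). The comparison answers Werner's question when the regret is large compared with $N^{-1/2}$, up to logarithms and with the sample size $N$ replaced by its effective value.

The proof uses a change of variables of Kac–Rice type, a technique applied to convex estimation on an exponential scale by Asgari, Montanari and Saeed [2]. It also uses the expected-determinant argument of Godsil and Gutman [13]. The resulting formula resembles the kinematic formula for random cones; see Amelunxen et al. [1].

The remainder of this section fixes the setting. Section 2 contains the min–max identity, Section 3 applies it to the robust counterpart, and Section 4 treats portfolio optimization.

**1.1 Setup.** Let $f(x,u)=f_0(x)+u^\top x$. The unknown parameter $u\in\mathbb R^n$ is the mean of observations $Z_1,\dots,Z_N$. Given a set of weights $Q\subset\{q\in\mathbb R^N\mid \mathbf 1^\top q=1\}$, we consider

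$$\min_{x\in X}\ \max_{v\in U_N} f(x,v),\qquad U_N:=\Big\{\sum_{i=1}^N q_iZ_i\ \Big|\ q\in Q\Big\}. \tag{RC}$$

Sets of this type are studied in Bertsimas and Brown [7] and Ben-Tal et al. [6].

EXAMPLE 1.1 The choice $Q=\{\mathbf 1/N\}$ gives the plug-in estimator. The ball

$$Q_\delta:=\{q\mid \mathbf 1^\top q=1,\ \|q-\mathbf 1/N\|\le\delta/N\}$$

gives the confidence ellipsoid $\{\hat u+\delta N^{-1/2}\hat\Sigma^{1/2}v\mid\|v\|\le1\}$ of [22, Example 3.2], where $\hat u$ and $\hat\Sigma$ are the empirical mean and covariance. The bounds $0\le q_i\le 1/(\beta N)$ give the empirical CVaR with tail probability $\beta$. Divergence balls around $\mathbf 1/N$ and the full simplex are further examples.

**1.2 Basic assumptions.** Whenever (RC) is considered, we assume the following.

- The set $X\subset\mathbb R^n$ is non-empty, convex and compact, and $0\notin X$.
- The function $f_0$ is convex and continuous on $X$.
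- The set $Q$ is deterministic, convex and compact, and contains $\mathbf 1/N$.
- The $Z_i$ are independent with law $\mathcal N(u,\Sigma)$, where $\Sigma$ is positive definite and unknown.

The dimensions $n$ and $N$ are arbitrary. We write $m:=n+N$ and $\|x\|_\Sigma:=(x^\top\Sigma x)^{1/2}$, and $\gamma$ denotes the standard normal law on $\mathbb R^n\times\mathbb R^N$.

**1.3 Basic properties.** Let $G\in\mathbb R^{N\times n}$ have rows $\Sigma^{-1/2}(Z_i-u)$, so that its entries are independent standard normal variables. With $y=\Sigma^{1/2}x$ and $c(y):=f(\Sigma^{-1/2}y,u)$, problem (RC) becomes

$$V(G):=\min_{y\in\Sigma^{1/2}X}\ \max_{q\in Q}\ c(y)+q^\top Gy. \tag{1.1}$$

LEMMA 1.1 *Almost surely, (1.1) has exactly one saddle point $(\hat y,\hat q)$.*

PROOF. Existence follows from the minimax theorem. Since $\mathbf 1^\top q=1$, the function $v\mapsto V(G+\mathbf 1v^\top)$ is concave and every minimizer $y$ is a supergradient. Concave functions are differentiable almost everywhere, so $\hat y$ is almost surely unique by Fubini's theorem.

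The Lipschitz function $V$ is also almost surely differentiable at $G$. Let $(\hat y,\hat q)$ be a saddle point, and let $y_\varepsilon$ be a minimizer for $G+\varepsilon H$. Then $y_\varepsilon\to\hat y$ as $\varepsilon\downarrow0$, and

$$V(G+\varepsilon H)\ge c(y_\varepsilon)+\hat q^\top(G+\varepsilon H)y_\varepsilon\ge V(G)+\varepsilon\,\hat q^\top Hy_\varepsilon .$$

As $H$ is arbitrary, $\nabla V(G)=\hat q\hat y^\top$. This determines $\hat q$, because $\hat y\ne0$. □

DEFINITION 1.1 *We call $\hat x:=\Sigma^{-1/2}\hat y$ the robust estimator, $\hat q$ the worst-case weights, and $\hat N:=1/\|\hat q\|^2$ the effective sample size.*

All three can be computed from the data. The formula for $\hat N$ is the one used for fixed survey weights by Kish [16]. Here the weights are chosen by an adversary who has seen the sample.

**1.4 Standard facts.** We use the following results from [8] and [19, Chapter 12].

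(F1) A $K$-Lipschitz function of a standard normal vector has variance at most $K^2$. It exceeds its mean by more than $KL$ with probability at most $e^{-L^2/2}$.

(F2) Let a law have relative entropy $\mathcal H$ with respect to a standard normal law. The relative entropies of its coordinates sum to at most $\mathcal H$, and each is at least twice the squared total variation distance from $\mathcal N(0,1)$. Moreover, the law can be coupled with the standard normal law at mean squared distance at most $2\mathcal H$.

(F3) A maximal monotone operator $\Gamma$ has a closed graph. For $\varepsilon>0$, its Yosida approximation $\Gamma^\varepsilon$ is everywhere defined, monotone and $1/\varepsilon$-Lipschitz, and satisfies $\Gamma^\varepsilon(z)\in\Gamma(z-\varepsilon\Gamma^\varepsilon(z))$. A strongly monotone $C^1$ map of $\mathbb R^m$ is a diffeomorphism onto $\mathbb R^m$.

## 2. The Gaussian min–max identity.

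Throughout this section, $G$ is an $N\times n$ standard normal matrix and $z=(y,q)\in\mathbb R^n\times\mathbb R^N$.

**2.1 Problem reformulation.** For an $N\times n$ matrix $B$, let $S(B)$ be the skew-symmetric matrix given by $S(B)z=(B^\top q,-By)$. We study the inclusion

$$0\in\Gamma(z)+S(G)z \tag{2.1}$$

for a deterministic maximal monotone operator $\Gamma$.

This covers (PO). If $\psi$ is continuous and convex–concave on a product of non-empty closed convex sets, then $\Gamma=\partial_y\psi\times\partial_q(-\psi)$, with normal cones included, is maximal monotone [19, Chapter 12]. The solutions of (2.1) are then the saddle points of (PO).

For $y\neq0$ and $q\ne0$ put

$$\bar y=y/\|y\|,\qquad \bar q=q/\|q\|,\qquad P=I-\bar y\bar y^\top,\qquad P'=I-\bar q\bar q^\top .$$

Given $(g,h)$, consider the open convex set $D(g,h):=\{z\mid h^\top q>0>g^\top y\}$. On this set define

$$r:=h^\top\bar q>0,\qquad s:=-g^\top\bar y>0,\qquad B:=\bar qg^\top+h\bar y^\top .$$

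The random term $\chi=\|q\|g^\top y+\|y\|h^\top q$ of (AO) gives rise to the field

$$T(z):=(\nabla_y\chi,-\nabla_q\chi)=\big(\|q\|(g+r\bar y),\ -\|y\|(h-s\bar q)\big).$$

Direct calculation shows that $T$ and its Jacobian satisfy

$$T(z)=S(B)z,\qquad T'(z)=S(B)+\operatorname{diag}(aP,\,bP'),\qquad a:=\frac{r\|q\|}{\|y\|},\quad b:=\frac{s\|y\|}{\|q\|}. \tag{2.2}$$

In particular, $T$ is monotone on $D(g,h)$, and $ab=rs$. For single-valued $\Gamma$, the auxiliary equation is

$$\Gamma(z)+T(z)=0,\qquad z\in D(g,h). \tag{2.3}$$

**2.2 An expected determinant.** The Jacobians of (2.1) and (2.3) are linked by the following lemma.

LEMMA 2.1 *Let $A$ be an $m\times m$ matrix with positive definite symmetric part, and let $P,P'$ be orthogonal projections of $\mathbb R^n$ and $\mathbb R^N$. Define $c_{ij}$ by the polynomial identity*

$$\det\big(A+\operatorname{diag}(aP,bP')\big)=\sum_{i,j}c_{ij}a^ib^j .$$

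*Then $c_{ij}\ge0$, $c_{00}>0$, and*

$$\mathbf E\det\big(A+S(P'GP)\big)=\sum_j j!\,c_{jj}.$$

PROOF. After orthogonal changes of basis in $\mathbb R^n$ and $\mathbb R^N$, we may assume that $P$ and $P'$ project onto sets of coordinates $\mathcal I$ and $\mathcal J$. We regard these as disjoint subsets of $\{1,\dots,m\}$.

For $I\subset\mathcal I$ and $J\subset\mathcal J$, let $d_{I,J}$ be the principal minor of $A$ obtained by deleting $I\cup J$; the empty minor equals $1$. These minors are positive, because each principal submatrix has positive definite symmetric part. Expansion along the diagonal gives

$$c_{ij}=\sum_{|I|=i,\ |J|=j}d_{I,J}.$$

Now expand $\det(A+S(P'GP))$ by the Leibniz formula. Each normal variable occupies two mutually transposed positions, with opposite signs. A monomial therefore has nonzero mean only if every variable in it occurs in both positions. The permutation then contains the corresponding transposition, whose sign cancels the minus sign of the entry.

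Hence each matching between sets $I\subset\mathcal I$ and $J\subset\mathcal J$ contributes $d_{I,J}$. There are $j!$ such matchings if $|I|=|J|=j$, and none otherwise. □

**2.3 The exact law in the smooth case.** Let $\Gamma$ be $C^1$ and strongly monotone on $\mathbb R^m$. Then (2.1) has a unique solution $\hat z=(\hat y,\hat q)$, and (2.3) has at most one solution $\tilde z(g,h)$.

For $z\in D(g,h)$, let $c_{ij}$ be the coefficients of Lemma 2.1 for $A=\Gamma'(z)+S(B)$, and set

$$\Omega(z,g,h):=\sqrt{2\pi}\,(r+s)\,\frac{\sum_jc_{jj}a^jb^j}{\sum_{i,j}c_{ij}a^ib^j}.$$

Put $\omega(g,h):=\Omega(\tilde z(g,h),g,h)$ if $\tilde z(g,h)$ exists, and $\omega(g,h):=0$ otherwise. The fraction is at most one, so

$$0\le\omega(g,h)\le\sqrt{2\pi}\,(\|g\|+\|h\|). \tag{2.4}$$

THEOREM 2.1 *Let $\Gamma$ be $C^1$ and strongly monotone on $\mathbb R^m$, and let $E:=\{\hat y\ne0,\ \hat q\ne0\}$. On $E$, let $\bar y,\bar q$ be the directions of $\hat y,\hat q$. After an extension of the probability space, there are random numbers $r,s>0$ and vectors $g,h$ on $E$ such that*

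$$g=G^\top\bar q-r\bar y,\qquad h=G\bar y+s\bar q,\qquad r=h^\top\bar q,\qquad s=-g^\top\bar y . \tag{2.5}$$

*They satisfy $\hat z=\tilde z(g,h)$ and, for every Borel set $\mathcal A$,*

$$\mathbf P\big[E,\ (g,h)\in\mathcal A\big]=\int_{\mathcal A}\omega\,d\gamma .$$

*In particular, $\mathbf E[F(\hat z)\mathbb 1_E]=\int F(\tilde z)\,\omega\,d\gamma$ for every Borel function $F\ge0$.*

PROOF. *Step 1: construction at a fixed point.* Fix $z$ with $y\neq0$ and $q\ne0$. The four components

$$g_\perp:=PG^\top\bar q,\qquad h_\perp:=P'G\bar y,\qquad t:=\bar q^\top G\bar y,\qquad P'GP$$

of $G$ are independent, and each is standard normal on its own subspace. Put

$$B:=G-P'GP=\bar qg_\perp^\top+h_\perp\bar y^\top+t\,\bar q\bar y^\top ,$$

and let $c_{ij}$ belong to $A=\Gamma'(z)+S(B)$. Given $G$, draw $\lambda>0$ with density

$$\frac{e^{-\lambda}\sum_jc_{jj}\lambda^j}{\sum_j j!\,c_{jj}}. \tag{2.6}$$

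Let $r,s>0$ be the unique solution of $r-s=t$ and $rs=\lambda$, and define

$$g:=g_\perp-s\bar y,\qquad h:=h_\perp+r\bar q .$$

Then (2.5) holds, $z\in D(g,h)$, and $B=\bar qg^\top+h\bar y^\top$. By (2.2),

$$T(z)=S(B)z=S(G)z. \tag{2.7}$$

The variables of the theorem are obtained by carrying out this construction at $z=\hat z$. Equation (2.7) then gives $\hat z=\tilde z(g,h)$. It remains to find their law.

*Step 2: an identity at a fixed point.* Keep $z$ deterministic. By Lemma 2.1, the denominator of (2.6) equals $\mathbf E[\det(\Gamma'(z)+S(G))\mid B]$. The construction uses $G$ only through $B$. Thus, for Borel $H\ge0$,

$$\mathbf E\big[H(g,h)\det(\Gamma'(z)+S(G))\big]=\mathbf E\int_0^\infty H(g,h)\,e^{-\lambda}\sum_jc_{jj}\lambda^j\,d\lambda ,$$

where the expectation on the right is over $(g_\perp,h_\perp,t)$.

The map $(r,s)\mapsto(t,\lambda)=(r-s,rs)$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$ with Jacobian $r+s$. Moreover, $t^2/2+\lambda=(r^2+s^2)/2$. With $\varphi$ denoting the standard normal density, this gives

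$$\varphi(t)\,e^{-\lambda}\,dt\,d\lambda=\sqrt{2\pi}\,(r+s)\,\varphi(r)\varphi(s)\,dr\,ds .$$

Now $(g_\perp,-s,h_\perp,r)$ are orthogonal coordinates of $(g,h)$, and $\lambda=ab$. By (2.2), $\det(\Gamma'(z)+T'(z))=\sum c_{ij}a^ib^j$. We obtain

$$\mathbf E\big[H(g,h)\det(\Gamma'(z)+S(G))\big]=\int_{\{z\in D(g,h)\}}H\,\Omega\,\det(\Gamma'(z)+T'(z))\,d\gamma . \tag{2.8}$$

*Step 3: change of variables.* Let $F\ge0$ be continuous with compact support in the open set $\mathcal O:=\{(z,g,h)\mid z\in D(g,h)\}$. Let $\bar F(z,G)$ be the mean of $F(z,g,h)$ over $\lambda$ in Step 1, and put $\bar F=0$ if $y=0$ or $q=0$. This function is bounded. It is continuous in $z$, since (2.6) depends continuously on $z$ and $F$ vanishes when $\|y\|$ or $\|q\|$ is small.

For Borel $k\ge0$, apply (2.8) with $H=k(\Gamma(z)+T(z))\,F(z,g,h)$ and integrate over $z$.

On the left, use (2.7) and, for fixed $G$, substitute $\zeta=\Gamma(z)+S(G)z$. This is a diffeomorphism of $\mathbb R^m$, whose inverse we denote by $\hat z_\zeta$.

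On the right, for fixed $(g,h)$, substitute $\zeta=\Gamma(z)+T(z)$. By strong monotonicity this is a diffeomorphism of $D(g,h)$ onto an open set, with inverse $\tilde z_\zeta$.

The determinants in (2.8) are the positive Jacobians of these two substitutions. Hence

$$\int k(\zeta)\,\mathbf E\,\bar F(\hat z_\zeta,G)\,d\zeta=\int k(\zeta)\int (F\Omega)(\tilde z_\zeta,g,h)\,d\gamma\,d\zeta ,$$

where $F\Omega$ is read as zero if $\tilde z_\zeta$ does not exist.

The function $F\Omega$ is continuous with compact support in $\mathcal O$. Therefore $(F\Omega)(\tilde z_\zeta,g,h)$ is bounded and continuous in $\zeta$ on all of $\mathbb R^m$. By dominated convergence, the factors multiplying $k(\zeta)$ on the two sides are continuous. Since $k$ is arbitrary, they agree everywhere, and in particular at $\zeta=0$.

Thus $\mathbf E[F(\hat z,g,h)\mathbb 1_E]=\int F(\tilde z,g,h)\,\omega\,d\gamma$. Such functions $F$ determine a Radon measure on $\mathcal O$, which proves the theorem. □

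**2.4 The general case.** The bound (2.4) does not involve $\Gamma$, so it survives approximation.

THEOREM 2.2 *Let $\Gamma$ be maximal monotone and let (2.1) be solvable almost surely. After an extension of the probability space, there exist*

- *a solution $(\hat y,\hat q)$ of (2.1),*
- *unit vectors $\bar y,\bar q$ with $\hat y=\|\hat y\|\bar y$ and $\hat q=\|\hat q\|\bar q$, and*
- *numbers $r,s\ge0$ and vectors $g,h$ satisfying (2.5),*

*such that, for every Borel set $\mathcal A$,*

$$\mathbf P[(g,h)\in\mathcal A]\le\sqrt{2\pi}\int_{\mathcal A}(\|g\|+\|h\|)\,d\gamma . \tag{2.9}$$

*If $\Gamma$ comes from a convex–concave $\psi$ as in Section 2.1, then $(\hat y,\hat q)$ is a saddle point of both (PO) and (AO).*

PROOF. Let $0<\varepsilon\le1$. Convolve $\Gamma^\varepsilon$ with a smooth probability density supported in the ball of radius $\varepsilon^2/2$, add $\varepsilon z$, and subtract a constant $\zeta$ with $\|\zeta\|\le\varepsilon/2$. By (F3), the result is a smooth, strongly monotone map

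$$\Gamma_\varepsilon(z)=\Gamma^\varepsilon(z)+e(z)+\varepsilon z,\qquad\|e(z)\|\le\varepsilon .$$

For fixed $G$, the constants $\zeta$ for which the corresponding solution has $y=0$ or $q=0$ form the smooth image of a null set. By Fubini's theorem, we can therefore choose $\zeta$ so that the solution $z_\varepsilon$ almost surely has both components nonzero. Theorem 2.1 and (2.4) provide variables satisfying (2.5) and (2.9) for $\Gamma_\varepsilon$.

We next show that $z_\varepsilon$ stays bounded. Fix $G$ for which (2.1) has a solution $z^*$, and write $S=S(G)$, $z=z_\varepsilon$ and $w=\Gamma^\varepsilon(z)$. Then $w+e+\varepsilon z+Sz=0$. Since $w\in\Gamma(z-\varepsilon w)$ and $-Sz^*\in\Gamma(z^*)$, monotonicity and skew-symmetry give

$$0\le(w+Sz^*)^\top(z-\varepsilon w-z^*)=-(e+\varepsilon z)^\top(z-z^*)-\varepsilon\,(w+Sz^*)^\top w .$$

It follows that

$$(z+e/\varepsilon)^\top(z-z^*)\le\|Sz^*\|^2/4 .$$

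Hence $z$, and then $w$, are bounded uniformly in $\varepsilon$. As $(z-\varepsilon w,w)$ lies in the graph of $\Gamma$, the distance of $(z_\varepsilon,-Sz_\varepsilon)$ from this graph tends to zero.

The laws of $z_\varepsilon$ are therefore tight. So are those of $(g,h)$, by (2.9), and those of $r\le\|h\|$ and $s\le\|g\|$. Take a weak limit of $(G,z_\varepsilon,\bar y,\bar q,r,s,g,h)$ along a sequence $\varepsilon\to0$.

The algebraic relations in the theorem are closed conditions, so they hold in the limit. The limit solves (2.1) because the graph of $\Gamma$ is closed. Inequality (2.9) passes to the limit for open sets by the portmanteau theorem, and extends to Borel sets by outer regularity. The marginal law of $G$ is unchanged, so disintegration with respect to $G$ yields the required extension.

Finally, (2.5) gives, for all $y$ and $q$,

$$\chi(y,\hat q)=\|\hat q\|(g^\top y+r\|y\|)\ge\hat q^\top Gy,\qquad \chi(\hat y,q)=\|\hat y\|(h^\top q-s\|q\|)\le q^\top G\hat y .$$

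Equality holds at $y=\hat y$ and $q=\hat q$, respectively. The saddle point inequalities for (PO) thus imply those for (AO). □

**2.5 Near-normality.** Three consequences of (2.9) describe how close $(g,h)$ is to a standard normal vector.

COROLLARY 2.1 *Let $(g,h)$ satisfy (2.9).*

(i) *For every Borel set $\mathcal A$, we have $\mathbf P[(g,h)\in\mathcal A]\le\sqrt{4\pi m\,\gamma(\mathcal A)}$.*

(ii) *In any fixed orthonormal basis, at most $\log(4\pi m)/(2\varepsilon^2)$ of the $m$ coordinates of $(g,h)$ have total variation distance more than $\varepsilon$ from $\mathcal N(0,1)$.*

(iii) *There is a coupling with $(g_0,h_0)\sim\gamma$ such that $\mathbf E\big[\|g-g_0\|^2+\|h-h_0\|^2\big]\le2\log(4\pi m)$.*

PROOF. The density $p$ of $(g,h)$ with respect to $\gamma$ satisfies $\int p^2d\gamma\le4\pi m$. The Cauchy–Schwarz inequality gives (i). Jensen's inequality gives $\int p\log p\,d\gamma\le\log(4\pi m)$, so (ii) and (iii) follow from (F2). □

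REMARK 2.1 Theorem 2.2 also covers penalized M-estimators in Huber's sense. Consider a linear model with coefficient vector $\beta_0$, independent $\mathcal N(0,\Sigma)$ regressors and errors independent of the regressors. Let the loss be convex and differentiable, let the penalty be finite and convex, and suppose that the estimator exists uniquely almost surely. Given the errors, its optimality conditions have the form (2.1), with $y=\Sigma^{1/2}(\beta-\beta_0)$ and with $-\hat q$ the vector of scores of the residuals. The estimator therefore minimizes

$$\operatorname{pen}(\beta)+\|\hat q\|\big(g^\top\Sigma^{1/2}(\beta-\beta_0)+r\|\beta-\beta_0\|_\Sigma\big).$$

Scores thus play the same role in robust estimation as worst-case weights do in robust optimization.

## 3. Distribution and efficiency of robust optimization.

We return to (RC) under the assumptions of Section 1.2. For $\tau\ge N^{-1/2}$ define

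$$W(\tau,h):=\max\{h^\top q\mid q\in Q,\ \|q\|\le\tau\},\qquad w(\tau):=\int W(\tau,h)\,d\gamma .$$

The function $w$ depends only on $Q$.

**3.1 Representation of the robust estimator.** Whatever the shape of $Q$, the robust estimator solves a problem of one fixed form.

THEOREM 3.1 *After an extension of the probability space, there is a pair $(g,h)$ satisfying (2.9) such that, with*

$$\tilde u:=u+\hat N^{-1/2}\Sigma^{1/2}g,\qquad\kappa:=W(\|\hat q\|,h),$$

*the following statements hold almost surely.*

(i) *We have $\kappa\ge0$, and $\hat x$ minimizes $f(x,\tilde u)+\kappa\|x\|_\Sigma$ over $X$.*

(ii) *The worst-case parameter is $\sum_i\hat q_iZ_i=\tilde u+\kappa\,\Sigma\hat x/\|\hat x\|_\Sigma$.*

PROOF. Apply Theorem 2.2 to (1.1), whose saddle point is unique by Lemma 1.1. Since $\hat y\neq0$, the saddle point property in (AO) shows that $\hat q$ maximizes $h^\top q-s\|q\|$ over $Q$. As $s\ge0$, it also maximizes $h^\top q$ subject to $q\in Q$ and $\|q\|\le\|\hat q\|$. Hence $\kappa=h^\top\hat q=r\|\hat q\|\ge0$.

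The other half of the saddle point property says that $\hat y$ minimizes $c(y)+\|\hat q\|g^\top y+\kappa\|y\|$, which is (i). Statement (ii) follows from $\sum_i\hat q_iZ_i=u+\Sigma^{1/2}G^\top\hat q$ and (2.5). □

The vector $\tilde u$ has the form of a sample mean of $\hat N$ observations, and Corollary 2.1 quantifies the normality of its standardized error. Note that $\hat N$ and $\kappa$ need not be independent of $g$.

REMARK 3.1 An uncertain constraint can be treated in the same way, and here $0\in X$ is allowed. Suppose that $f_0$ is minimized over $X$ subject to $f_1(x)+v^\top x\le0$ for all $v\in U_N$, where $f_1$ is convex and continuous and a Slater point exists almost surely. The Lagrangian has the form (PO), with a multiplier $p$ in the cone generated by $Q$. If the saddle point from Theorem 2.2 has $\hat p\ne0$, put $\hat q=\hat p/\mathbf 1^\top\hat p$ and $\kappa=h^\top\hat q$. The saddle point property in (AO) and complementary slackness then show that $\hat x$ minimizes $f_0$ over $X$ subject to $f_1(x)+\tilde u^\top x+\kappa\|x\|_\Sigma\le0$.

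**3.2 Comparison with the plug-in estimator.** For a risk aversion $\kappa\ge0$, define the true objective and the regret by

$$F_\kappa(x):=f(x,u)+\kappa\|x\|_\Sigma,\qquad\operatorname{Reg}_\kappa(x):=F_\kappa(x)-\min_XF_\kappa .$$

Our benchmark is the plug-in estimator that knows $\Sigma$ and minimizes $f(x,\hat u_M)+\kappa\|x\|_\Sigma$, where $\hat u_M\sim\mathcal N(u,\Sigma/M)$. It is almost surely unique by the first argument in Lemma 1.1. Let $R(M,\kappa)$ denote its expected regret, for real $M>0$.

We call $\hat\kappa:=w(\|\hat q\|)$ the *effective risk aversion*. Like $\hat N$, it is observable. Finally, put $\sigma_X:=\max_X\|x\|_\Sigma$.

THEOREM 3.2 *Assume in addition that $\|q\|\le1$ on $Q$, as holds for nonnegative weights. For $0<\alpha<1$ put*

$$L:=\sqrt{6\log(4m/\alpha)},\qquad\Delta:=25\,\sigma_XL\,\hat N^{-1/2}.$$

*With probability at least $1-\alpha$, for all $0<\varepsilon\le1/2$,*

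$$R\Big(\frac{\hat N}{(1-\varepsilon)^2},\hat\kappa\Big)-\frac\Delta\varepsilon\ \le\ \operatorname{Reg}_{\hat\kappa}(\hat x)\ \le\ R\Big(\frac{\hat N}{(1+\varepsilon)^2},\hat\kappa\Big)+\frac\Delta\varepsilon .$$

PROOF. Let $\tau_0=N^{-1/2}$ and $\hat\tau=\|\hat q\|$. Then $\tau_0\le\hat\tau\le1$ and $0\le\hat\kappa\le\sqrt N$. Define

$$\Psi(\tau,\kappa,g):=\min_{x\in X}\big(F_\kappa(x)+\tau\,g^\top\Sigma^{1/2}x\big),\qquad\bar\Psi(\tau,\kappa):=\int\Psi(\tau,\kappa,g)\,d\gamma .$$

The function $\Psi$ is Lipschitz in $g$, $\tau$ and $\kappa$, with constants $\sigma_X\tau$, $\sigma_X\|g\|$ and $\sigma_X$, respectively.

*Step 1: uniform concentration.* Cover $[\tau_0/2,3/2]\times[0,\sqrt N]$ by a grid that starts at the lower corner and has mesh $\tau_0/\sqrt n$ in $\tau$ and $\tau_0$ in $\kappa$. It has at most $5m^2/4$ points.

The function $w$ is nondecreasing and concave, and it is continuous at $\tau_0$ by compactness. We can therefore partition $[\tau_0,1]$ by at most $N+\sqrt N+1\le m^2$ points, between which $w(\tau)+\tau$ increases by at most $\tau_0$.

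Let $\mathcal E$ be the set of $(g,h)$ for which $\|g\|\le\sqrt n+L$ and

$$|\Psi-\bar\Psi|\le\sigma_X\tau L,\qquad|W-w|\le\tau L$$

at the points of the respective grids. By (F1), $\gamma(\mathcal E^c)\le5m^2e^{-L^2/2}$. By Corollary 2.1(i), the pair of Theorem 3.1 lies outside $\mathcal E$ with probability at most $8m^{3/2}e^{-L^2/4}\le\alpha$.

On $\mathcal E$, the Lipschitz bounds for $\Psi$ and the monotonicity of $W$ give, on the full parameter ranges,

$$|\Psi(\tau,\kappa,g)-\bar\Psi(\tau,\kappa)|\le\sigma_X(\tau+5\tau_0)L,\qquad|W(\tau,h)-w(\tau)|\le3\tau L. \tag{3.1}$$

*Step 2: from values to regrets.* Put $e=10\sigma_X\hat\tau L$, $\Phi=F_{\hat\kappa}(\hat x)$ and $\ell=g^\top\Sigma^{1/2}\hat x$. By Theorem 3.1, $\hat x$ attains $\Psi(\hat\tau,\kappa,g)$, where $|\kappa-\hat\kappa|\le3\hat\tau L$. For $\tau'=(1\pm\varepsilon)\hat\tau$, (3.1) therefore yields

$$\Phi+\hat\tau\ell\le\bar\Psi(\hat\tau,\hat\kappa)+e,\qquad\Phi+\tau'\ell\ge\bar\Psi(\tau',\hat\kappa)-e .$$

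Hold $(\tau',\hat\kappa)$ fixed, and let $x'$ attain $\Psi(\tau',\hat\kappa,g_0)$ for a fresh standard normal $g_0$. Let $\Phi'$ and $\ell'$ be the means of $F_{\hat\kappa}(x')$ and $g_0^\top\Sigma^{1/2}x'$. Then

$$\bar\Psi(\hat\tau,\hat\kappa)\le\Phi'+\hat\tau\ell',\qquad\bar\Psi(\tau',\hat\kappa)=\Phi'+\tau'\ell' .$$

Combining the last two displays gives

$$(\Phi-\Phi')+\hat\tau(\ell-\ell')\le e,\qquad(\Phi-\Phi')+\tau'(\ell-\ell')\ge-e .$$

Now eliminate $\ell-\ell'$. For $\tau'=(1+\varepsilon)\hat\tau$ we get $\varepsilon(\Phi-\Phi')\le(2+\varepsilon)e\le\Delta$. For $\tau'=(1-\varepsilon)\hat\tau$ we get $\varepsilon(\Phi-\Phi')\ge-2e\ge-\Delta$. Since $\Phi'-\min_XF_{\hat\kappa}=R(1/\tau'^2,\hat\kappa)$, the theorem follows. □

In this sense, the efficiency of the robust estimator relative to the plug-in estimator is $\hat N/N$. The dimension enters the error term only through $\sigma_X$ and a logarithm. The comparison is informative when the regret is large relative to $\Delta$. It does not resolve the regrets of order $1/N$ that occur in smooth problems of fixed dimension.

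**3.3 Efficient uncertainty sets.** Uncertainty sets can now be ranked by the effective sample size they retain at a given effective risk aversion.

PROPOSITION 3.1 *The following bounds hold.*

(i) *For every $Q$, we have $\hat N\le N/(1+\hat\kappa^2)$.*

(ii) *If $Q=Q_\delta$ and $N\ge3$, then $\hat N\ge(N-2)/(1+\hat\kappa^2)$.*

(iii) *If all weights in $Q$ are nonnegative, then $\hat N\le N\,e^{-\hat\kappa^2/2}$.*

PROOF. Let $\rho$ be the mean norm of a standard normal vector in $\mathbf 1^\perp$. By (F1), $N-2\le\rho^2\le N$. Since $\|q-\mathbf 1/N\|^2=\|q\|^2-1/N$, we have

$$w(\tau)\le\rho\sqrt{\tau^2-1/N}.$$

For $Q_\delta$, equality holds at $\tau=\|\hat q\|$. This proves (i) and (ii).

For a probability vector $q$ and $\lambda\ge0$, Jensen's inequality gives

$$\lambda h^\top q\le\sum_iq_i\log(Nq_i)+\log\Big(\frac1N\sum_ie^{\lambda h_i}\Big),\qquad\sum_iq_i\log(Nq_i)\le\log(N\|q\|^2).$$

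Maximizing over $q$ and integrating yields $\lambda w(\tau)\le\log(N\tau^2)+\lambda^2/2$. The choice $\lambda=w(\tau)$ proves (iii). □

For normal data, ellipsoids are therefore optimal up to the factor $1-2/N$. For CVaR sets, divergence balls in the simplex and the convex hull of the sample, the efficiency decays exponentially in $\hat\kappa^2$.

## 4. Application to portfolio optimization.

High-dimensional estimation error has been analyzed for the Markowitz problem with linear equality constraints by El Karoui [11]. Ciliberti, Kondor and Mézard [10] studied CVaR by the replica method. The previous section gives finite-sample statements for both risk measures under arbitrary convex compact constraints.

**4.1 Portfolio optimization setup.** Let the return vectors $-Z_i$ be independent with law $\mathcal N(\mu,\Sigma)$. Let $f_0=0$ and $X\subset\{x\mid\mathbf 1^\top x=1\}$. Then (RC) maximizes the worst-case expected return.

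The classical estimator, which maximizes $\hat\mu^\top x-\eta(x^\top\hat\Sigma x)^{1/2}$, corresponds to $Q_{\eta\sqrt N}$. Robustifying its mean by the confidence ellipsoid of size $\delta$ gives $Q_{\eta\sqrt N+\delta}$. Whenever the resulting portfolio has positive sample variance, $\hat q$ lies on the boundary of this ball, so that

$$\hat N=\frac N{1+(\eta+\delta/\sqrt N)^2}.$$

In the sense of Theorem 3.2, this is the combined cost of estimating the covariance matrix and robustifying the mean. It does not depend on the portfolio constraints.

**4.2 Accuracy asset by asset.** Because (2.9) holds for all events, it controls all assets simultaneously. No bound on gross exposure enters.

THEOREM 4.1 *Under the assumptions of Sections 1.2 and 4.1, let $0<\alpha<1$ and $z_\alpha:=2\sqrt{\log(6m/\alpha)}$. With probability at least $1-\alpha$, there are $\kappa\ge0$ and $\tilde\mu\in\mathbb R^n$ such that*

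$$|\tilde\mu_i-\mu_i|\le z_\alpha\sqrt{\Sigma_{ii}/\hat N}\qquad(i=1,\dots,n)$$

*and $\hat x$ maximizes $\tilde\mu^\top x-\kappa\sqrt{x^\top\Sigma x}$ over $X$.*

PROOF. Take $\tilde\mu=-\tilde u$ in Theorem 3.1. The event that $|(\Sigma^{1/2}g)_i|>z_\alpha\sqrt{\Sigma_{ii}}$ for some $i$ has $\gamma$-measure at most $2ne^{-z_\alpha^2/2}$. By Corollary 2.1(i), its probability is at most $\sqrt{8\pi}\,m\,e^{-z_\alpha^2/4}\le\alpha$. □

COROLLARY 4.1 *Let $X$ be the simplex, and let $\Sigma$ be the sum of a positive diagonal matrix and a nonnegative multiple of $\mathbf 1\mathbf 1^\top$. With probability at least $1-\alpha$, every held asset $i$ and every omitted asset $j$ satisfy*

$$\mu_j-\mu_i\le z_\alpha\big(\sqrt{\Sigma_{ii}}+\sqrt{\Sigma_{jj}}\big)\hat N^{-1/2}.$$

PROOF. Moving weight from $i$ to $j$ is feasible. Optimality in Theorem 4.1 therefore gives

$$\tilde\mu_j-\tilde\mu_i\le\kappa\,\frac{(\Sigma\hat x)_j-(\Sigma\hat x)_i}{\|\hat x\|_\Sigma}.$$

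The right-hand side is nonpositive, because $\hat x_j=0$ and $\Sigma$ has the stated form. □

**4.3 Example.** The last example concerns the number of assets held, which is a discontinuous function of the portfolio.

EXAMPLE 4.1 Let $n=N$, $\mu=0$ and $\Sigma=I$, and let $X$ and $Q$ be simplices. Then (RC) is the Gaussian matrix game studied by Faris and Maier [12] and Jonasson [15]. We show that, with probability at least $1-1/N$, the portfolio holds $N/2+O(\sqrt{N\log N})$ assets.

Let $V$ be the value of the game, and put $a=V/\|\hat q\|$ and $a'=V/\|\hat x\|$. Complementary slackness and (2.5) give

$$r\bar y=(a\mathbf 1-g)_+,\qquad s\bar q=(h-a'\mathbf 1)_+ .$$

They also show that the support of $\hat x$ lies between $\{i\mid g_i<a\}$ and $\{i\mid g_i\le a\}$. Likewise, the support of $\hat q$ lies between $\{i\mid h_i>a'\}$ and $\{i\mid h_i\ge a'\}$. With $g_-=(-g)_+$, we have

$$\|h_+\|\ge r=\|(a\mathbf 1-g)_+\|\ge\|g_-\|+a\frac{\|g_-\|_1}{\|g_-\|},\qquad\|g_-\|\ge s\ge\|h_+\|-a'\frac{\|h_+\|_1}{\|h_+\|}.$$

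By (F1), the Dvoretzky–Kiefer–Wolfowitz inequality and Corollary 2.1(i), the following hold for large $N$ with probability at least $1-1/N$:

- both $\|g_-\|$ and $\|h_+\|$ equal $\sqrt{N/2}+O(\sqrt{\log N})$;
- both $\|g_-\|_1$ and $\|h_+\|_1$ exceed $N/4$;
- the empirical distribution functions of $g$ and $h$ are uniformly within $O(\sqrt{\log N/N})$ of the normal one.

Hence $a$ and $-a'$ are at most $O(\sqrt{\log N/N})$, and both supports have size at most $N/2+O(\sqrt{N\log N})$.

If $V\ge0$, the support of $\hat x$ contains $\{i\mid g_i<0\}$. If $V\le0$, the support of $\hat q$ contains $\{i\mid h_i>0\}$. So one of them has size at least $N/2-O(\sqrt{N\log N})$.

Finally, the two supports almost surely have the same size. Otherwise, complementary slackness would make $\mathbf 1$ and the rows of some $j\times(j+1)$ submatrix of $G$ or $G^\top$ linearly dependent, which has probability zero.

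## 5. Conclusion and outlook.

A solvable Gaussian convex–concave problem and its auxiliary problem share a saddle point after a change of measure whose density is at most $\sqrt{2\pi}(\|g\|+\|h\|)$. For robust counterparts built from weighted averages of normal observations, this reduces the effect of the uncertainty set to two numbers, an effective sample size and an effective risk aversion.

Two questions remain open.

- The proof uses normality in an essential way. Does an approximate version of (2.9) hold for other distributions, for instance the elliptical returns considered in [22]?
- The bound (2.9) discards the fraction in the definition of $\Omega$. For which problems does this fraction compensate for the factor $r+s$? A bounded likelihood ratio would transfer every event of vanishing probability from (AO) to (PO).
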